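# The Price of Asynchronous Rounds in Learning for Unknown Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Liu and Pan showed that $N$ flows with bandit feedback reach an $\epsilon$-correlated equilibrium of an unknown game in $O(\log N/\epsilon^2)$ rounds, for fixed action sets and confidence. They assumed that all flows share the same rounds, and asked what happens otherwise. We answer this question for rounds that differ between flows but are fixed in advance. Suppose that action sets are bounded and that every learner keeps $\tilde O(\sqrt{T_n})$ regret against adaptive adversaries over its own $T_n$ rounds. Then the slowest flow needs $\tilde\Theta(N^2/\epsilon^2)$ rounds in the worst case, so the dependence on $N$ rises from logarithmic to quadratic. The lower bound holds for all such algorithms. It uses an explicit game with two actions per learner, one unresponsive background flow, and round lengths that differ by a factor $\tilde O(N^2)$. The upper bound holds for every finite game and is polylogarithmic in the ratio of round lengths. It comes from a new swap-regret algorithm whose strategies have polylogarithmic quadratic variation over every partition of time. We also show that the original LUC algorithm, as specified, needs a number of slow rounds that grows polynomially with this ratio.**

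## I. Introduction

A flow in a network chooses a sending rate, keeps it for about one round-trip time, and then learns how well it did. Huang, Liu and Pan [1] modeled competing flows as players of a repeated unknown game with bandit feedback. Their algorithm, LUC, has swap regret $O(C\sqrt{T\log(C/\delta)})$ with $C$ actions, $T$ rounds and failure probability $\delta$. Hence $N$ flows reach an $\epsilon$-correlated equilibrium within $O(C^2\log(CN/\delta)/\epsilon^2)$ rounds. In their model all flows complete each round together. They left open whether an equilibrium can be learned efficiently without this assumption.

When round-trip times differ, a fast flow completes many rounds while a slow flow holds one action. The fast flow can therefore respond to the slow flow's *current* action. Adversarial regret bounds do not cover this, since they require the utilities of a round to be fixed before the action is drawn.

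One remedy is for every flow to delay the use of its feedback by the longest round-trip time in the network. This requires a bound on that time, and it makes fast flows sluggish. A flow that completes $\rho T$ rounds while the slowest completes $T$ would have worst-case regret of order $\rho\sqrt T$ in place of $\sqrt{\rho T}$ [2]. We ask what is possible if each flow keeps the guarantee that it has at its own speed, which we call its *solo regret*.

Our contributions are as follows. All of them concern round boundaries that are fixed in advance.

- **A lower bound for all algorithms.** If every learner has solo regret at most $B\sqrt{T_n}$, then $N$ fast flows and one background flow can force regret $\Omega(\min\{T,N\sqrt T/B\})$ on a slow flow with $T$ rounds. Two actions per learner and a speed ratio $O(N^2B^2)$ suffice (Theorem 3).
- **A matching algorithm.** We give *Steady LUC (SLUC)*, which needs no information about other flows. Its solo swap regret is $\tilde O(C\sqrt{T_n})$. If all learners use it, every learner $n$ has swap regret $\tilde O(NC^3\sqrt{T_n})$ (Theorems 1 and 2). For bounded $C$, one parameter of SLUC matches the tradeoff in $B$ up to logarithms.
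- **A counterexample for LUC.** With one LUC flow and one periodic background flow, a flow that is $\rho$ times slower has linear regret unless it plays $\Omega(\rho^{1/3})$ rounds, whatever algorithm it uses (Theorem 4).

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV describes SLUC, Sec. V states the results, and Sec. VI lists their limits. Full proofs are in the Appendix.

## II. Related Works

**Learning-based Congestion Control:** Karp et al. [3] posed congestion control as a game between one flow and an adversary. The multi-flow model that we extend is that of [1]. Huang and Pan [4] gave a related high-probability swap-regret bound based on implicit exploration, also for common rounds. Earlier bandit swap-regret bounds appear in [5]–[7].

**Equilibrium Learning with Delays or Asynchrony:** Learning in games with delayed feedback is studied in [8]–[10]. There the players choose an action in every common round and only the feedback is late, so no player can respond to an action that is still being held. The closest model to ours is that of Wang et al. [11], whose agents hold actions between updates. They prove convergence to Nash equilibrium in convex games under a quasidominance condition. Their bounds are polynomial in the longest update interval, which is also used to tune the step size. We treat all finite games and correlated equilibria, without knowledge of other flows' intervals.

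**Techniques:** SLUC uses the stationary-distribution reduction of Blum and Mansour [6] and implicit exploration as analyzed by Neu [12]. The combination of a logarithmic barrier with the Markov chain tree theorem comes from Anagnostides et al. [13].

The principle behind our variation bound is that a path which oscillates too much can be traded against for profit. It is due to work in game-theoretic probability, such as Vovk's [14]. We use the profit to pay for smaller step sizes. Our change of measure is in the spirit of information bounds for adaptive data analysis [15].

The lower bound makes a good action look bad until the learner abandons it, as in bandits with corruptions [16]. Here the corruption is produced by other learners, whose own guarantees force it. The example for LUC exploits its dependence on cumulative rewards, as in [17].

## III. Model and Problem Formulation

### A. Unknown Games with Asynchronous Rounds

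There are $N$ learning flows. Flow $n$ has an action set $W_n$ of size $C_n\ge2$ and a utility $u_n(\mathbb W)\in[0,1]$ for each action profile $\mathbb W$. As in [1], the utilities are otherwise arbitrary. The profile may also include *background flows*. These have constant utility and follow piecewise constant trajectories, which are drawn before play and independently of the learners' randomness.

Play lasts for the time interval $[0,H)$. For each learner $n$, this interval is partitioned in advance into $T_n\ge2$ half-open rounds $I_n^1,\dots,I_n^{T_n}$, of maximum length $d_n$. At the start of $I_n^t$, the flow draws $w_n^t$ from a distribution $p_n^t$ and holds it throughout the round. Let $\mathbb W(s)$ be the profile at time $s$, and let

$$x_n^t(w):=\frac1{d_n}\int_{I_n^t}u_n(w;\mathbb W_{-n}(s))\,ds\in[0,1].$$

At the end of the round, flow $n$ observes only $x_n^t(w_n^t)$. As in [1], it knows $W_n$ and $T_n$. Identical partitions into equal rounds give the synchronous model. We call $\rho:=\max_nT_n/\min_nT_n$ the *speed ratio*.

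### B. Problem Formulation

The swap regret of flow $n$ is

$$R_n^{\rm swa}:=\max_{F:W_n\to W_n}\sum_{t=1}^{T_n}\big(x_n^t(F(w_n^t))-x_n^t(w_n^t)\big).$$

The external regret $R_n^{\rm ext}$ restricts the maximum to constant $F$.

**Definition 1.** *A distribution $\mathbf P$ on profiles is an $\epsilon$-correlated equilibrium if, for every $n$ and $F:W_n\to W_n$,*

$$\sum_{\mathbb W}\mathbf P(\mathbb W)\big(u_n(F(w_n);\mathbb W_{-n})-u_n(\mathbb W)\big)\le\epsilon .$$

Let $\hat{\mathbf P}(\mathbb W)$ be the fraction of time spent at $\mathbb W$. Integrating round by round shows that the smallest valid $\epsilon$ for $\hat{\mathbf P}$ is

$$\max_n\ d_nR_n^{\rm swa}/H. \tag{1}$$

Definition 1 implies the pairwise definition used in [1]. Our lower bounds concern the external regret of a flow with two actions, where a constant $F$ is a pairwise deviation. Thus all our results hold under both definitions.

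In the *solo setting*, an adversary chooses $x^t\in[0,1]^{W_n}$ knowing $w^1,\dots,w^{t-1}$ but not $w^t$. The *solo regret* of an algorithm is its largest expected external regret in this setting. The solo swap regret is defined in the same way.

The next property limits the harm that a learner can do to slower flows. Let $D_2(p'\|p):=\ln\sum_j(p'_j)^2/p_j$ be the Rényi divergence of order two.

**Definition 2.** *Consider an algorithm whose $p^t$ has full support and is a function of its earlier actions and observations. It is $V$-steady if, for every sequence of actions and observations and all rounds $t_1\le t_1'\le t_2\le t_2'\le\cdots$,*

$$\sum_iD_2\big(p^{t_i'}\,\|\,p^{t_i}\big)\le V.$$

The bound must hold for every choice of rounds because the learner does not know where the rounds of other flows begin and end.

Throughout, $C:=\max_nC_n$. A tilde hides factors polylogarithmic in $C$, $N$, $\max_nT_n$ and $1/\delta$.

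## IV. The SLUC Algorithm

Fix a flow and write $K=C_n$ and $T=T_n$. Let

$$M:=\lceil\log_2(KT)\rceil,\qquad\Lambda:=K^2\ln T,\qquad\theta_k:=2^{-k-3}.$$

Let $\mathcal Q$ be the set of row-stochastic $K\times K$ matrices with all entries at least $1/(KT)$. Let $Q_0$ be the matrix with all entries $1/K$. The Bregman divergence of the logarithmic barrier is

$$D(U,Q):=\sum_{i,j}h(U_{ij}/Q_{ij}),\qquad h(z):=z-1-\ln z .$$

SLUC runs mirror descent on a matrix $Q\in\mathcal Q$. It also keeps $M$ *anchors* $A_1,\dots,A_M$, which are earlier values of $Q$. Anchor $k$ is reset when $Q$ has moved more than $\theta_k$ away from it.

The flow plays according to a matrix that continues the movement of $Q$ away from the anchors. Each reset then certifies a gain over ordinary mirror descent, which is recorded in a credit $\phi$. When the credit can pay for a restart with half the step size, the algorithm restarts.

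**Algorithm 1** SLUC with parameter $\gamma\in(0,1]$

1. Set $\eta=\frac12\sqrt{\Lambda/T}$, $\phi=0$, and $Q=A_1=\dots=A_M=Q_0$.
2. For $t=1,\dots,T$:
   - (a) Set $\bar A=\frac1M\sum_kA_k$ and $\tilde Q=2Q-\bar A$. Find the distribution $p$ with $p=p\tilde Q$.
   - (b) Play $w\sim p$ and observe $x$. Set $G_{ij}=p_i\mathbf 1[j=w](1-x)/(p_j+\gamma)$.
   - (c) Replace $Q$ by $\arg\min_{U\in\mathcal Q}\{\eta\langle G,U\rangle+D(U,Q)\}$.
   - (d) For each $k$ with $D(A_k,Q)>\theta_k$, set $A_k=Q$ and add $\theta_k$ to $\phi$.
   - (e) If $\phi\ge2M\Lambda$, halve $\eta$, set $\phi=0$, and set $Q$ and all anchors to $Q_0$.

At the start of each round, $D(A_k,Q)\le\theta_k\le1/16$ for all $k$. Both $h(2/3)$ and $h(3/2)$ exceed $1/16$. Therefore, entrywise,

$$\tfrac23Q\le A_k\le\tfrac32Q,\qquad\tilde Q\ge\tfrac12Q. \tag{2}$$

So $\tilde Q$ is a positive stochastic matrix, $p$ is unique, and $p_j\ge1/(2KT)$.

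## V. Analytical Results

### A. Regret Bound

**Theorem 1.** *For every $\gamma\in(0,1]$, SLUC with $K$ actions and $T$ rounds is $O(K^3\log^4(KT))$-steady.*

*Proof Sketch.* A movement of $p$ over an interval is charged to the coarsest anchor that is reset in that interval. Each phase between restarts collects bounded credit, and there are only logarithmically many phases. □

**Theorem 2.** *Let flow $n$ run SLUC with $K=C_n$, $T=T_n$ and $\gamma\in(0,1]$. Suppose that each other learner $m$ is $V_m$-steady, and let $V=\sum_{m\ne n}V_m$. For any game, partitions and background flows, with probability at least $1-\delta$,*

$$R_n^{\rm swa}\le4K\sqrt{T\ln T}+1+2\gamma KT+\frac{4V+8K\ln K+8\ln(1/\delta)}{\gamma}.$$

*In the solo setting, the same bound holds with $V=0$.*

*Proof Sketch.* At each instant, we compare the real system with one where the other flows' current actions are drawn from the strategies they had when the round of $n$ began. In that system, those actions are conditionally independent of the action of $n$. The comparison costs a Rényi divergence, and steadiness bounds the sum of these costs. □

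### B. Convergence to Correlated Equilibria

**Corollary 1.** *Let $1\le B\le\min_n\sqrt{T_n}$, and let every learner run SLUC with $\gamma=B/\sqrt{T_n}$. Each has solo swap regret $\tilde O(BC\sqrt{T_n})$. With probability at least $1-\delta$, all learners satisfy*

$$R_n^{\rm swa}=\tilde O\big((BC+NC^3/B)\sqrt{T_n}\big).$$

*Suppose also that $d_n=O(H/T_n)$ for all $n$, and let $\epsilon\in(0,1)$. With $B=1$, it suffices that the slowest flow plays $\tilde O(N^2C^6/\epsilon^2)$ rounds for $\hat{\mathbf P}$ to be an $\epsilon$-correlated equilibrium with that probability. With $B=C\sqrt N$, $\tilde O(NC^4/\epsilon^2)$ rounds suffice.*

*Proof.* Theorem 1 gives $V=\tilde O(NC^3)$. Apply Theorem 2 with $\delta/N$ to each learner, and then use (1). For the solo bound in expectation, take $\delta=1/T_n$. □

The choice $B=1$ uses no information about other flows. The speed ratio enters only through logarithms.

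### C. Lower Bounds

In this subsection, the rounds of each learner have equal length. Flow $0$ is slow and has $T$ rounds. Each fast flow has $\rho T$ rounds, where $\rho$ is an integer.

**Theorem 3.** *Let $N\ge1$, $T\ge2$, $B,B_f\ge1$ and $\rho\ge(100NB_f)^2$. There is a game with one slow learner, $N$ fast learners and one background flow, in which each learner has two actions, with the following property. If the slow learner has solo regret at most $B\sqrt T$ and each fast learner has solo regret at most $B_f\sqrt{\rho T}$, then*

$$\mathbf E R_0^{\rm ext}\ge\frac1{384}\min\left\{T,\ \max\left\{\frac{N\sqrt T}{100B},\ \sqrt{NT}\right\}\right\}.$$

The algorithms may differ between flows and may know the game and all partitions. Taking $B=\sqrt T$ removes the restriction on the slow learner.

*Proof Sketch.* The slow flow can hold or probe. Each probe gives one random fast flow a random bit to match, and a match hurts the slow flow. To keep their solo regret, the fast flows must gain about $\sqrt{Nm}$ over $m\ge N$ probes. Each probe also pays a bonus $\Delta$. Probing is then profitable in the long run, but only after a loss of about $N/\Delta$. If this loss exceeds the slow flow's solo regret, the flow must give up probing, and its regret is of order $\Delta T$. □

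**Corollary 2.** *In Theorem 3, suppose that $\hat{\mathbf P}$ is an $\epsilon$-correlated equilibrium with probability at least $1-\epsilon$, where $\epsilon<1/768$. Then*

$$T=\Omega\left(\frac{N^2}{B^2\epsilon^2}+\frac N{\epsilon^2}\right).$$

*Proof.* By (1) and $R_0^{\rm ext}\le T$, we have $\mathbf ER_0^{\rm ext}\le2\epsilon T<T/384$. Now apply Theorem 3. □

For bounded $C$, Corollaries 1 and 2 match up to logarithms at both $B=1$ and $B=C\sqrt N$. More generally, let $1\le B\le\min\{\sqrt N,\sqrt T\}$ and require solo regret $\tilde O(B\sqrt{T_n})$ of all learners. The best worst-case regret of the slowest flow is then $\tilde\Theta(\min\{T,N\sqrt T/B\})$.

The background flow in Theorem 3 only supplies random bits. If $N$ is a power of two, it can be replaced by $1+\log_2N$ slow two-action learners with constant utility, provided that they play uniformly under that constant feedback. SLUC does so when its utility is $1$. For such algorithms, the bound also holds in pure self-play.

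Small solo regret alone does not give the guarantee of Corollary 1, as the next result shows.

**Theorem 4.** *There are a constant $c$ and a game with one slow learner, one fast learner and one periodic background flow, each with two actions, with the following property. Let the fast learner run LUC with the estimator in [1, Eq. (6)], the values of $\eta,\lambda,P_0$ in [1, Theorem 1], and any $\beta\in[0,1]$. If $\rho\ge cT^3$ is a multiple of $16$, then every algorithm for the slow learner has $\mathbf ER_0^{\rm ext}\ge T/4$.*

The appendix of [1] places $\beta$ differently in the estimator. Theorem 4 concerns the version stated in Algorithm 1 of [1].

### D. Time and Space Complexity

SLUC stores $O(K^2M)$ numbers. A round takes $O(K^2M)$ operations for the anchors and $O(K^3)$ for the stationary distribution. Step (c) separates into one scalar equation per row, for that row's Lagrange multiplier. Our analysis assumes that these computations are exact.

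## VI. Conclusion

Correlated equilibria of unknown games can be learned efficiently when rounds differ between flows and are fixed in advance. However, if each flow keeps square-root regret at its own speed, the worst-case number of slow rounds is quadratic in $N$, up to logarithms. In the synchronous model it is logarithmic.

These results have three limits. We do not treat round lengths that respond to the actions played. The lower bounds use abstract utilities and a background flow, and we have not derived them from a particular router policy. Finally, we do not claim that the dependence on $C$ is optimal.

## Appendix

### A. Two Deterministic Estimates

A superscript $t$ denotes a value used in steps (a) and (b) of round $t$. A *$k$-reset* is an assignment to $A_k$ in step (d) or (e). Let $n_k$ be the number of $k$-resets.

**Lemma 1.** *For every sequence of actions and observations:*

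*(i) $\sum_t\langle G^t,\tilde Q^t-U\rangle\le4K\sqrt{T\ln T}$ for all $U\in\mathcal Q$;*

*(ii) $\sum_{k=1}^M\theta_kn_k=O(M^2\Lambda)$.*

*Proof.* Stationarity gives $\langle G,\tilde Q\rangle=p_w(1-x)/(p_w+\gamma)\le1$. By (2), $\langle G,Q\rangle\le2$.

Let $Q^+$ be the result of step (c). Its optimality condition gives, for $U\in\mathcal Q$,

$$\eta\langle G,Q^+-U\rangle\le D(U,Q)-D(U,Q^+)-D(Q^+,Q).$$

For $g\ge0$, we have $\sup_{z>0}\{g(1-z)-h(z)\}=g-\ln(1+g)\le g^2/2$. Apply this to each entry, with $g=\eta G_{ij}Q_{ij}$ and $z=Q^+_{ij}/Q_{ij}$. These values of $g$ sum to at most $2\eta$, so $\eta\langle G,Q-Q^+\rangle-D(Q^+,Q)\le2\eta^2$. Hence

$$\eta\langle G,Q-U\rangle\le D(U,Q)-D(U,Q^+)+2\eta^2. \tag{3}$$

The restarts divide the rounds into phases $r=0,\dots,r^*$, where the last may be empty. Phase $r$ has step size $\eta_r=2^{-r}\eta_0$, length $\nu_r$ and final credit $\phi_r$. We have $D(U,Q_0)=-\sum_{i,j}\ln(KU_{ij})\le\Lambda$. Summing (3) over phase $r$ therefore gives

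$$\sum\langle G,Q-U\rangle\le\Lambda/\eta_r+2\eta_r\nu_r. \tag{4}$$

Next, sum (3) with $U=A_k$ over each maximal run of rounds in the phase between $k$-resets. At the start of a run, $D(A_k,Q)=0$. If the run ends with a reset in step (d), the final divergence exceeds $\theta_k$, and otherwise it is nonnegative. Averaging over $k$ gives

$$\sum\langle G,Q-\bar A\rangle\le-\phi_r/(M\eta_r)+2\eta_r\nu_r. \tag{5}$$

For $r<r^*$, we have $\phi_r\ge2M\Lambda$. Adding (4) and (5) over all phases yields

$$\sum_t\langle G^t,\tilde Q^t-U\rangle\le\frac\Lambda{\eta_{r^*}}-\sum_{r<r^*}\frac\Lambda{\eta_r}+4\eta_0T=\frac\Lambda{\eta_0}+4\eta_0T=4\sqrt{\Lambda T}.$$

This proves (i).

By (2), $\langle G,Q-\bar A\rangle\ge-\frac12\langle G,Q\rangle\ge-1$. So (5) implies $2\Lambda/\eta_r\le(1+2\eta_r)T$ for $r<r^*$. Either $\eta_r>1/2$ or $\eta_r\ge\Lambda/T$, and in both cases $\eta_r\ge1/T$. Since $\eta_0\le K/2$, we get $r\le M-1$. Thus there are at most $M+1$ phases.

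Since $\sum_k\theta_k<1/8$, each phase contributes at most $2M\Lambda+1/4$ to $\sum_k\theta_kn_k$, including its restart. This proves (ii). □

### B. Proof of Theorem 1

Fix rounds $t<t'$. Let $k$ be the least index for which a $k$-reset occurs in one of the rounds $t,\dots,t'-1$. If there is none, let $k=M+1$. We claim that

$$D_2(p^{t'}\|p^t)=O((K+M)\theta_k). \tag{6}$$

If $k=1$, this follows from $D_2(p^{t'}\|p^t)\le\ln(2KT)$.

Let $k\ge2$ and $\theta=\theta_{k-1}=2\theta_k$. The anchors with indices below $k$ are the same in rounds $t$ and $t'$. Write $A$ for the common value of $A_{k-1}$, and let $\|X\|^2:=\sum_{i,j}(X_{ij}/A_{ij})^2$.

On $[2/3,3/2]$ we have $h(z)\ge\frac29(z-1)^2$. Also, $Q^v\le\frac32A$ for $v\in\{t,t'\}$ by (2). Therefore, for every anchor index $l\ge k-1$,

$$\|A_l^v-Q^v\|\le\tfrac32\sqrt{\tfrac92D(A_l^v,Q^v)}\le4\sqrt\theta .$$

The case $l=k-1$ gives $\|Q^{t'}-Q^t\|\le8\sqrt\theta$. It follows that $\|A_l^{t'}-A_l^t\|\le16\sqrt\theta$ for all $l$, and so $\|\tilde Q^{t'}-\tilde Q^t\|\le32\sqrt\theta$.

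Let $e_i:=\max_j|\ln(\tilde Q^{t'}_{ij}/\tilde Q^t_{ij})|$. Both matrices are at least $A/3$ entrywise, so $\sum_ie_i^2\le96^2\theta$. Hence $\sum_ie_i\le96\sqrt{K\theta}$.

The Markov chain tree theorem [18] states that, in an irreducible chain, the stationary probability of $j$ is proportional to the total weight of the spanning trees directed toward $j$. The weight of a tree is the product of its transition probabilities. A tree uses at most one entry from each row, so its weight changes by a factor of at most $\exp(\sum_ie_i)$. After normalization,

$$\xi:=\max_j|\ln(p_j^{t'}/p_j^t)|\le192\sqrt{K\theta}.$$

Finally, $D_2(p^{t'}\|p^t)\le\min\{\xi,(e^\xi-1)^2\}\le3\xi^2$. This proves (6).

Now take pairs $(t_i,t_i')$ as in Definition 2. Pairs with $t_i=t_i'$ contribute nothing. Those with $k\le M$ are charged to distinct resets. At most $T$ pairs remain, and $\theta_{M+1}\le1/T$. By Lemma 1(ii), the total is $O((K+M)M^2\Lambda)=O(K^3\log^4(KT))$. □

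### C. Proof of Theorem 2

Condition on the background trajectories. Fix a swap function $F$, and define $U\in\mathcal Q$ by

$$U_{ij}=(1-1/T)\mathbf 1[j=F(i)]+1/(KT).$$

Let $U_w$ denote row $w$. For a distribution $p$, an action $w$ and $\ell\in[0,1]^K$, put $r=pU$ and

$$z(p,w,\ell):=\frac{(\gamma+r_w)\ell_w}{p_w+\gamma}-\langle U_w,\ell\rangle .$$

Let $\ell^t=1-x_n^t$ and $Z_t=z(p^t,w^t,\ell^t)$. In each round,

$$\langle G,\tilde Q-U\rangle=\frac{(p_w-r_w)\ell_w}{p_w+\gamma},\qquad\langle U_w,\ell\rangle\le\ell_{F(w)}+\frac1T .$$

Thus $\ell_w-\ell_{F(w)}\le\langle G,\tilde Q-U\rangle+z(p,w,\ell)+1/T$. By Lemma 1(i), the regret against $F$ is at most

$$4K\sqrt{T\ln T}+1+\sum_tZ_t. \tag{7}$$

*Step 1: a fixed loss vector.* Let $w\sim p$, and let $\ell$ be fixed. Put $\alpha_j=(\gamma+r_j)\ell_j\le2$ and $y_j=\gamma\alpha_j/(2p_j)$. Then

$$\frac{\gamma\alpha_j}{2(p_j+\gamma)}\le\frac{y_j}{1+y_j}\le\ln(1+y_j).$$

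Consequently,

$$\mathbf E\exp\frac{\gamma\alpha_w}{2(p_w+\gamma)}\le1+\frac\gamma2\sum_j\alpha_j\le\exp\Big(\frac{\gamma^2K}2+\frac\gamma2\langle r,\ell\rangle\Big).$$

The variable $\langle U_w,\ell\rangle$ lies in $[0,1]$ and has mean $\langle r,\ell\rangle$. Hoeffding's lemma gives

$$\mathbf E\exp\big(-\tfrac\gamma2\langle U_w,\ell\rangle\big)\le\exp\big(-\tfrac\gamma2\langle r,\ell\rangle+\gamma^2/32\big).$$

By the Cauchy–Schwarz inequality,

$$\mathbf E\,e^{\gamma z(p,w,\ell)/4}\le e^{\gamma^2K/2}. \tag{8}$$

*Step 2: one instant.* Let round $t$ of flow $n$ start at time $s_0$. Let $\mathcal F_{t-1}$ be generated by all draws made strictly before $s_0$. Write $p_m(s)$ for the distribution used in the round of $m$ that contains time $s$. Both $p^t$ and $p_m(s_0)$ are $\mathcal F_{t-1}$-measurable. For $s\in I_n^t$, define

$$\ell_w(s):=1-\frac{|I_n^t|}{d_n}u_n(w;\mathbb W_{-n}(s)),\qquad c(s):=\sum_{m\ne n}D_2(p_m(s)\|p_m(s_0)),$$

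and let $Z(s):=z(p^t,w^t,\ell(s))$.

Fix $s$ and condition on $\mathcal F_{t-1}$. For each learner $m\ne n$, *mark* the draw that is in force at time $s$, provided that it is made at or after $s_0$. The partitions determine which draws are marked. A flow with no marked draw has an $\mathcal F_{t-1}$-measurable action at time $s$, and it contributes zero to $c(s)$.

Order all draws by time, breaking ties arbitrarily. Define a second law, with expectation $\mathbf E'$, under which the marked draw of $m$ uses $p_m(s_0)$. All other draws and all updates follow the original rules. The likelihood ratio $\mathcal L$ of the original law to the new one is the product, over marked draws, of $p_m(s)/p_m(s_0)$ evaluated at the drawn action.

Under the new law, the square of each factor has conditional mean $\exp D_2(p_m(s)\|p_m(s_0))$ given the earlier draws. Therefore $\mathbf E'[\mathcal L^2e^{-c(s)}]=1$.

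Also, under the new law, $w^t$ and the marked draws have fixed conditional distributions. They are therefore independent, and $\ell(s)$ is independent of $w^t$. By the Cauchy–Schwarz inequality and (8),

$$\mathbf E\big[e^{\gamma Z(s)/8-c(s)/2}\mid\mathcal F_{t-1}\big]\le\big(\mathbf E'[\mathcal L^2e^{-c(s)}]\big)^{1/2}\big(\mathbf E'e^{\gamma Z(s)/4}\big)^{1/2}\le e^{\gamma^2K/4}.$$

*Step 3: all rounds.* Since $z$ is linear in $\ell$, $Z_t$ is the average of $Z(s)$ over $I_n^t$. Let $c_t$ be the average of $c(s)$. Both are determined by the draws made before the round ends. Jensen's inequality gives

$$\mathbf E[e^{\gamma Z_t/8-c_t/2}\mid\mathcal F_{t-1}]\le e^{\gamma^2K/4}.$$

Iterate this bound and apply Markov's inequality. With probability at least $1-\delta K^{-K}$,

$$\sum_tZ_t\le2\gamma KT+\frac{4\sum_tc_t+8\ln(K^K/\delta)}\gamma .$$

For each $m$ and $t$, choose a time $s\in I_n^t$ that maximizes the term of $m$ in $c(s)$. As $t$ varies, the rounds of $m$ containing $s_0$ and $s$ form a sequence of pairs as in Definition 2. Hence $\sum_tc_t\le V$ always.

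Substitute into (7) and take a union bound over the $K^K$ swap functions. In the solo setting, (8) applies directly in each round, so we may take $c_t=0$. □

### D. Proof of Theorem 3

Let

$$L_1=\lceil100B\sqrt T/N\rceil,\quad L_2=\lceil\sqrt{T/N}\rceil,\quad L=\min\{L_1,L_2\},\quad\Delta=\frac1{48L}.$$

The slow flow chooses $a\in\{0,1\}$, and fast flow $i$ chooses $b_i\in\{-1,1\}$. In each slow round, the background flow holds a fresh uniform pair $(J,\sigma)\in\{1,\dots,N\}\times\{-1,1\}$. The utilities are

$$u_0=\tfrac12+a\big(\Delta-\tfrac14\sigma b_J\big),\qquad u_i=\tfrac12+\tfrac12a\,\mathbf 1[J=i]\,\sigma b_i .$$

We show that $\mathbf ER_0^{\rm ext}\ge\Delta T/4$. The theorem follows because $\lceil y\rceil\le2\max\{1,y\}$.

Index slow rounds by $t$. Let $y_t$ be the average of $\sigma_tb_{J_t}$ over round $t$. Define

$$m_t=\sum_{v\le t}a_v,\qquad S_i^t=\sum_{v\le t}a_v\mathbf 1[J_v=i]\sigma_v,\qquad Y_t=\sum_{v\le t}a_v(y_v/4-\Delta).$$

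Then $Y_t$ is the slow flow's regret against action $0$ after $t$ rounds. The pair $(J_t,\sigma_t)$ is independent of $a_t$ and of earlier rounds, so $S^t$ is a martingale.

*Step 1: the fast flows must react.* Let $\tau\le T$ be a stopping time for the slow rounds. A solo adversary for fast flow $i$ can simulate all other flows through round $\tau$ and give constant utilities afterward. This adversary is legal because $(a_t,J_t,\sigma_t)$ does not depend on the actions of flow $i$ in slow round $t$. Therefore

$$\frac\rho2\,\mathbf E\Big[|S_i^\tau|-\sum_{t\le\tau}a_t\mathbf 1[J_t=i]y_t\Big]\le B_f\sqrt{\rho T}.$$

Summing over $i$ and using $\sqrt\rho\ge100NB_f$ gives

$$\mathbf EY_\tau\ge\tfrac14\mathbf E\|S^\tau\|_1-\Delta\,\mathbf Em_\tau-\sqrt T/200. \tag{9}$$

*Step 2: holding causes regret.* If $a_t=0$, all fast flows observe $1/2$ throughout round $t$. Their actions in that round are then independent of $(J_t,\sigma_t)$, so $\mathbf E[(1-a_t)y_t]=0$. Comparison with action $1$ yields

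$$\mathbf ER_0^{\rm ext}\ge\Delta(T-\mathbf Em_T). \tag{10}$$

*Step 3: probing moves $S$.* From now on, let $\tau$ be the first $t$ with $\|S^t\|_1\ge NL/2$, or $T$ if there is none. Put $X=\mathbf E\|S^\tau\|_1$.

Let $\psi(y)=y^2/(2L)$ for $|y|\le L$, and $\psi(y)=|y|-L/2$ otherwise. This function is convex and at most $|y|$. A fair $\pm1$ step from an integer $y$ with $|y|<L$ increases its expectation by $1/(2L)$.

For $t\le\tau$, at least half of the coordinates of $S^{t-1}$ have absolute value below $L$. Given the past and $a_t$, the expected increase of $\sum_i\psi(S_i)$ in round $t$ is thus at least $a_t/(4L)$. Summing over rounds gives $\mathbf Em_\tau\le4LX$. Markov's inequality gives $\Pr(\tau<T)\le2X/(NL)$. Hence

$$\mathbf Em_T\le\Big(4L+\frac{2T}{NL}\Big)X. \tag{11}$$

*Step 4: the case $L=L_2$.* Here $T\le NL^2$. Since $\|S^t\|_1$ is a submartingale, (11) gives $\mathbf Em_T\le6L\,\mathbf E\|S^T\|_1$. Applying (9) at time $T$, we obtain

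$$\mathbf ER_0^{\rm ext}\ge\mathbf EY_T\ge\Delta\,\mathbf Em_T-\sqrt T/200 .$$

Adding (10) gives $2\mathbf ER_0^{\rm ext}\ge\Delta T-\sqrt T/200$. Since $L\le2\sqrt T$, we have $\Delta T\ge\sqrt T/96$. Therefore $\mathbf ER_0^{\rm ext}\ge\Delta T/4$.

*Step 5: the case $L=L_1<L_2$.* Here $NL^2<T$ and $B\sqrt T\le NL/100$.

We construct a solo adversary for the slow flow. In each round $t\le\tau$, it draws $(J_t,\sigma_t)$ and simulates the fast flows twice from their current states, once for each value of $a_t$. It sets $x^t(0)=1/2$ and $x^t(1)=1/2+\Delta-y/4$, where $y$ is the value of $y_t$ in the simulation with $a_t=1$. After seeing $a_t$, it keeps the matching simulation. After round $\tau$, it gives constant utilities.

Through round $\tau$, the retained process has the same law as the real system. Hence $\mathbf EY_\tau\le B\sqrt T$. Combining this with (9) and $\mathbf Em_\tau\le4LX$ gives

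$$X/6\le B\sqrt T+\sqrt T/200\le1.005\,NL/100 .$$

So $X\le NL/16$. By (11), $\mathbf Em_T\le NL^2/4+T/8\le T/2$. Then (10) gives $\mathbf ER_0^{\rm ext}\ge\Delta T/2$. □

### E. Proof of Theorem 4

The slow, fast and background actions are $a,b,\sigma\in\{-1,1\}$. The background flow plays $1$ in the first half of each slow round and $-1$ in the second half. The slow utility is $(1-ab)/2$, and the fast utility is $(1+\sigma ab)/2$.

The utilities of the two slow actions sum to one, so the better fixed action earns at least $T/2$. It suffices to show that the expected fraction of time with $b\ne a$ is at most $1/4$.

*The LUC recursion.* Let $T'=\rho T$. The parameters are $\eta=\frac14\sqrt{\ln2/T'}$ and $\lambda=4\eta$. Let $Y_w=\hat S_{w,+}-\hat S_{w,-}$ be the difference of the two scores in row $w$ of LUC. It starts at zero, and each round adds $p_w\zeta$ to it, where $\zeta=b(x(b)+\beta)/p_b$. With

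$$g(y):=\frac{1-\lambda}{1+e^{-\eta y}}+\frac\lambda2,$$

the stationarity equation is $p_+g(-Y_+)=p_-g(Y_-)=:f$.

All transition probabilities are at least $\lambda/2$, so $p_\pm\ge2\eta$ and $|\eta\zeta|\le1$. Given $a$ and the past,

$$\mathbf E\zeta=\sigma a,\qquad\mathbf E|\zeta|\le4,\qquad\mathbf E\zeta^2\le4(1/p_++1/p_-)\le4/\eta .$$

Since $f\le\min\{p_+,p_-\}$, we also have $\mathbf E[f\zeta^2]\le8$.

*A potential.* Let $\Gamma(y)=\int_0^yg$ and $\Psi=\Gamma(-Y_+)+\Gamma(Y_-)$. Stationarity makes the first-order change of $\Psi$ zero in each round. Since $0\le g'\le\eta g$ and $|\eta\zeta|\le1$, the Taylor remainder lies between $0$ and

$$\tfrac{e\eta}2\big(g(-Y_+)p_+^2+g(Y_-)p_-^2\big)\zeta^2=\tfrac{e\eta}2f\zeta^2 .$$

Thus, in every round, $\Psi\ge0$ and $\mathbf E\Psi=O(\sqrt{T'})$.

We have $\Gamma(y)\ge y/2$ for $y\ge0$, and $\Gamma(y)\ge-1/\eta-\lambda|y|/2$ for all $y$. Together with $\mathbf E|Y_\pm|\le4T'$, these inequalities give

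$$\mathbf E\max\{Y_-,0\}+\mathbf E\max\{-Y_+,0\}=O(\sqrt{T'}). \tag{12}$$

*The fast flow copies the slow flow.* Consider fast round $j\in\{0,\dots,\rho-1\}$ of some slow round. The sum of $\sigma a$ over all earlier fast rounds is $\mu=a\min\{j,\rho-j\}$. The martingale $Y_++Y_--\mu$ has second moment at most $4T'/\eta=O(T'^{3/2})$. By (12) and Markov's inequality, except with probability $O(T'^{3/4}/\rho)$,

$$|Y_++Y_--\mu|\le\rho/64,\qquad Y_-\le\rho/64,\qquad-Y_+\le\rho/64 .$$

Suppose that these inequalities hold, that $\min\{j,\rho-j\}\ge\rho/16$, and that $a=1$. Then $Y_+\ge\rho/32$. Since $\Psi\ge0$, we must have $Y_->0$, so $g(Y_-)\ge1/2$. Therefore

$$p_-\le2g(-\rho/32)\le2e^{-\eta\rho/32}+\lambda .$$

The case $a=-1$ is symmetric. At most one eighth of the indices $j$ have $\min\{j,\rho-j\}<\rho/16$. The expected fraction of time with $b\ne a$ is consequently at most

$$\tfrac18+O\big((T^3/\rho)^{1/4}\big)+2e^{-\Omega(\sqrt{\rho/T})}+\lambda .$$

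This is at most $1/4$ when $\rho\ge cT^3$ for a sufficiently large constant $c$. □
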